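\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\def\bop{\noindent\textbf{Proof. }}
\def\eop{\hbox{}\nobreak\hfill\vrule width 2mm height 2mm depth 0mm\par\goodbreak\smallskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Couplings and Brownian filtrations for stationary hypoelliptic diffusions: one Brownian motion versus three}
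\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study diffusions on a compact manifold which are driven by $d$ Brownian motions, have smooth coefficients, satisfy the parabolic H\"ormander condition and converge to equilibrium uniformly in total variation. We ask whether the stationary solution can be realized in a Brownian filtration. This leads to a problem with control in the diffusion coefficient, whose relaxed controls are the co-adapted couplings. For $d=1$ we prove that a bang-bang control always makes two solutions meet, and that the stationary solution, together with its noise, is a causal, time-invariant and causally invertible transform of one white noise. For each $d\geq3$ we construct a real-analytic example whose stationary solution exists in no filtration generated by finitely or countably many independent Brownian motions. The construction disproves, for $d\geq3$, Kendall's conjecture on coupling Brownian motion co-adaptively with its iterated path and time integrals. The case $d=2$ is left open.
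\end{abstract}

\textbf{Key words}: Relaxed control; martingale measure; co-adapted coupling; Brownian filtration; H\"ormander condition; stationary solution.

\textbf{MSC 2020 subject classifications}, 60H10, 60G44, 60J60, 93E20, 37A35.

\section{Introduction}

This paper is concerned with the filtration which is needed to carry the solution of a stochastic differential equation. In their study of relaxed mean-field control, Bahlali, Mezerdi and Mezerdi \cite{BMM} replace the Brownian motion by an orthogonal martingale measure on an extension of the probability space. Their adjoint equations contain extra martingales, because the filtration may then fail to be generated by the original noise. One would like to know when it is at least generated by some Brownian motion. For a smooth feedback and a fixed initial point there is nothing to prove. In the stationary regime, where the mean-field term is constant and time runs over the whole line, the question is nontrivial even for analytic coefficients. The original noise is in general insufficient: the position of a stationary Brownian motion on the circle is independent of all its increments.

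Representing a stationary process as a causal function of independent noise is a problem of Wiener \cite{Wie}. See \cite{Ros,Han,HR} for discrete time and \cite{IN} for stochastic equations. \'Emery and Schachermayer \cite{ES1} for the circle, and Arnaudon \cite{Arn} for compact Riemannian manifolds, proved that stationary Brownian motion has a Brownian filtration. Their constructions use ellipticity and are not time-invariant. Related positive results are in \cite{Em,CR}. The classical non-Brownian or non-standard filtrations come from a path-dependent drift \cite{DFST}, a singular state space \cite{Ts}, or a random scenery \cite{HH}. We consider smooth diffusions on compact manifolds which satisfy the parabolic H\"ormander condition and converge to equilibrium uniformly in total variation. None of these three features is then present, and the process sampled at integer times satisfies Doeblin's condition.

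The question leads to a control problem: steer one solution onto another by rotating its noise. The relaxed controls, in the sense of \cite{BMM}, are the co-adapted couplings. For hypoelliptic diffusions their study was begun by Ben Arous, Cranston and Kendall \cite{BCK}. Successful couplings have been constructed for iterated time integrals \cite{KP}, for all L\'evy areas \cite{Ken}, and for polynomial line integrals of planar Brownian motion \cite{BK}. Kendall \cite{Ken} conjectured that they exist for every finite set of iterated path and time integrals with algebraically compatible initial conditions.

Our first objective is the case of one Brownian motion. For every diffusion in the above class we show that a control with values $\pm1$ makes two solutions meet (Theorem \ref{T:couple}). We deduce a time-invariant and invertible solution of Wiener's problem for the pair formed by the state and its noise (Theorem \ref{T:wiener}). Our second objective is to show that both conclusions fail for $d\geq3$ Brownian motions. We give a finite family of iterated integrals for which, from distinct initial points, every co-adapted coupling has probability zero of meeting (Theorem \ref{T:nil}). This disproves Kendall's conjecture. We then construct a real-analytic diffusion in the above class whose stationary solution cannot be realized in any white noise filtration (Theorem \ref{T:main}). We do not settle the case $d=2$.

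The number of Brownian motions matters for the following reason. A small discrepancy between two solutions, carried along by a common noise, creates a stochastic integral in the directions of new Lie brackets. With one Brownian motion this integral can be stopped at any prescribed value. With three it can be transient. The main difficulty is to exclude controls which are far from the common noise, and for this we build a Lyapunov function from a family of Riccati equations.

Several ideas are borrowed. Alternating reflection and synchronous coupling on separated scales comes from \cite{BCK,KP,BK}. The use of invertible couplings to generate a filtration comes from \cite{ES1,Arn,Ken2}, coupling from the past from \cite{PW}, and markers from \cite{KS}. Resampling the remote past is the easy half of Vershik's criterion, see \cite{ES2}. Our compact manifold uses Borel's construction of Anosov automorphisms, described in \cite{Sm}.

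\section{Assumptions and preliminaries}

Let $\cM$ be a compact connected smooth manifold without boundary, and $V_0,\dots,V_d$ smooth vector fields on $\cM$. We embed $\cM$ in a Euclidean space with norm $|\cdot|$ and extend the fields with compact support. The state equation is
\begin{equation}\label{SDE}
dX_t=V_0(X_t)\,dt+\sum_{k=1}^dV_k(X_t)\circ dW_t^k .
\end{equation}
Its generator is $L=V_0+\frac12\sum_{k\geq1}V_k^2$ and its transition function is $P_t$. We use the following assumptions.

\medskip
$\mathbf{(H_1)}$ The smallest family of vector fields which contains $V_1,\dots,V_d$ and is stable under $U\mapsto[V_k,U]$, $0\leq k\leq d$, spans the tangent space at every point.

$\mathbf{(H_2)}$ There is a probability measure $\pi$ such that $\sup_x\|P_t(x,\cdot)-\pi\|_{TV}\to0$ as $t\to\infty$.

\begin{definition}
A \emph{stationary solution} in a filtration $(\mathcal F_t)_{t\in\R}$ is a pair $(X,W)$ such that, for every $s$, $(W_t-W_s)_{t\geq s}$ is an $(\mathcal F_t)$-Brownian motion and $X$ is an adapted solution of (\ref{SDE}) on $[s,\infty)$. A \emph{white noise filtration} is the completed filtration generated by the past increments of finitely or countably many independent two-sided Brownian motions.
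\end{definition}

Under $\mathbf{(H_2)}$ every $X_t$ has law $\pi$, so the joint law of $X$ and the increments of $W$ is unique.

We use H\"ormander's theorem: under $\mathbf{(H_1)}$, $P_t$ has a jointly smooth density for $t>0$. We use Chow's theorem: if the Lie algebra generated by some fields spans every tangent space, then compositions of their forward and backward flows act transitively on $\cM$. We also need Norris' lemma \cite{No}, in the form of \cite[Lemma 4.11]{Ha}.

\begin{lemma}\label{L:norris}
There is $r>0$ with the following property. Let $dZ_t=\alpha_tdt+\beta_t\cdot dW_t$ on $[0,t_0]$, where $\alpha,\beta$ are adapted and their $C^{1/3}$ norms have moments of all orders. Then for $0<\varepsilon<1$,
\[
P\left(\|Z\|_\infty\leq\varepsilon,\ \|\alpha\|_\infty+\|\beta\|_\infty>\varepsilon^r\right)\leq C\varepsilon ,
\]
where $C$ depends only on $d$, $t_0$ and bounds on these moments.
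\end{lemma}

\section{The relaxed control problem}

\subsection{Strict and relaxed controls}

The action space is the orthogonal group $\mathbb A=O(d)$. A strict control is a predictable $\mathbb A$-valued process $u$. The state is the pair $(X,X')$ of solutions of (\ref{SDE}) driven by $W$ and by $W'=\int u\,dW$. The objective is to bring $X$ and $X'$ together.

Following \cite{EM,BMM}, replace $u_t$ by a probability measure $\mu_t(dR)$, and the noise by a vector $M$ of $d$ mutually orthogonal continuous martingale measures with intensity $\mu_t(dR)dt$:
\[
dW_t=\int_{\mathbb A}M(dR,dt),\qquad dW'_t=\int_{\mathbb A}R\,M(dR,dt).
\]
Then $W,W'$ are Brownian motions of the same filtration, and $d\langle W',W\rangle_t=\bar R_tdt$ with $\bar R_t=\int R\,\mu_t(dR)$. Conversely, for any two Brownian motions of one filtration, the matrix $\bar R_t$ has operator norm at most one, so it is an average of orthogonal matrices (see also \cite{Em,CL}). We therefore adopt the following definition.

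\begin{definition}
A \emph{relaxed control}, or co-adapted coupling, is a pair $(W,W')$ of $d$-dimensional Brownian motions with respect to a common filtration, on an arbitrary probability space.
\end{definition}

\begin{remark}\label{R:affine}
The It\^o drift of a function of $(X,X')$ is affine in $\bar R_t$. An upper bound for it which is also affine in $\bar R_t$ needs to be checked only for $\bar R_t\in O(d)$.
\end{remark}

\subsection{Switching rules}

Let $d=1$. A \emph{switching rule} is a strict control made of a finite or infinite sequence of stages, with $u=1$ once all stages are over. On each stage $u$ is constant. A stage ends when a prescribed time has elapsed or, if this happens earlier, when the increment of $W$ over the stage reaches a prescribed level. The sign, the time and the level are Borel functions of the past of $(X,X',W)$ at the beginning of the stage.

On each stage the increments of $W$ and $W'$ agree up to a known sign. By induction on the stages, \emph{a switching rule can be run from either Brownian motion}: given the initial points, $u$ is a non-anticipating functional of $W$, and also of $W'$.

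\begin{lemma}[Chattering]\label{L:chatter}
Let $u^n_t=(-1)^{\lfloor nt\rfloor}$. For fixed $x,x',T$, the law of $(X_T,X'_T)$ under $u^n$ converges weakly to $P_T(x,\cdot)\otimes P_T(x',\cdot)$.
\end{lemma}

\bop The Gaussian pair $(W,\int u^ndW)$ converges in law to a pair of independent Brownian motions, and its marginals do not depend on $n$. Bounded functions of $X_T$ and of $X'_T$ are fixed measurable functionals of the two components. It suffices to approximate them in $L^2$ of Wiener measure by bounded continuous functionals. \eop

\section{Systems driven by one Brownian motion}

Throughout this section $d=1$, and $\mathbf{(H_1)}$, $\mathbf{(H_2)}$ hold.

\subsection{Existence of a successful strict control}

\begin{theorem}\label{T:couple}
There are constants $C,c>0$ and a switching rule, Borel in the initial points $(x,x')$, such that $P(X_t\neq X'_t)\leq Ce^{-ct}$ for all $t\geq0$ and $x,x'\in\cM$.
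\end{theorem}

The proof rests on the possibility of moving $X'-X$ in every bracket direction.

\begin{definition}
A smooth vector field $U$ is \emph{attainable}, with exponent $b\in(0,1)$, if the following holds for all small $\delta$. Whenever $|x'-x|\leq\delta$ and $|s|\leq\delta$, there is a switching rule with finitely many stages, Borel in $(x,x',s)$ and ending at a time $\tau\leq\delta^b$, such that
\[
P\left(|X'_\tau-X_\tau-(x'-x)-sU(x)|>\delta^{1+b}\right)\leq\delta^b .
\]
We call this rule a \emph{kick by $sU$}.
\end{definition}

\begin{lemma}\label{L:kick}
The field $V_1$ is attainable. If $U$ is attainable, so are $U_1=[V_1,U]$ and $U_0=[V_0,U]$.
\end{lemma}

\bop Call an error \emph{negligible} if, for some $b'>0$ and all small $\delta$, it is at most $\delta^{1+b'}$ outside an event of probability $\delta^{b'}$, uniformly in $x,x',s$. Write $O(\varepsilon)$ for a term whose supremum over $t\leq h\leq1$ has $L^p$ norm at most $C_p\varepsilon$ for every $p$. Let $J_t$ be the Jacobian of the flow of (\ref{SDE}) at $x$. The usual flow estimates \cite{Ku} give
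\begin{equation}\label{flow}
X_t=x+V_1(x)W_t+O(h),\qquad J_t=I+O(h^{1/2}),
\end{equation}
and $X'_t-X_t=J_t(x'-x)+O(|x'-x|^2)$ when $u\equiv1$. Put $U_{11}=[V_1,U_1]$. Iterating the identity $d(J_t^{-1}U(X_t))=J_t^{-1}U_0(X_t)dt+J_t^{-1}U_1(X_t)\circ dW_t$ gives
\[
J_t^{-1}U(X_t)=\left(U+W_tU_1+\tfrac12W_t^2U_{11}+tU_0\right)(x)+O(h^{3/2}).
\]
Applying the same expansion to $U_1,U_{11},U_0$, we obtain
\begin{equation}\label{taylor}
J_tU(x)=\left(U-W_tU_1+\tfrac12W_t^2U_{11}-tU_0\right)(X_t)+O(h^{3/2}).
\end{equation}

\textbf{Step 1:} \textit{The field $V_1$.} Use $u=-1$ until $W$ reaches $-s/2$, with time limit $h=\delta^{3/2}$. The level is missed with probability at most $|s|h^{-1/2}\leq\delta^{1/4}$. If it is reached, (\ref{flow}) for $X$ and $X'$ shows that $X'-X$ has changed by $\frac s2(V_1(x)+V_1(x'))+O(\delta^{3/2})$. This is $sV_1(x)$ up to a negligible error.

\textbf{Step 2:} \textit{Successive kicks.} Let $U^1,\dots,U^r$ be attainable with exponent $b$, and let $\alpha=b/10$. Suppose that $|x'-x|$ and the $|s_i|$ are at most $\delta^{1-2\alpha}$. Perform the kicks by $s_iU^i$ in succession, with $C\delta^{1-2\alpha}$ in place of $\delta$. Here and below, a rule is abandoned if the current distance or the size of a kick is out of range. During these kicks $X$ moves by $O(\delta^{(1-2\alpha)b/2})$, and $(1-2\alpha)(1+b/2)>1$. Hence they add $\sum s_iU^i(x)$ to $X'-X$, up to a negligible error. In this sum $x$ may be replaced by the final position of $X$.

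\textbf{Step 3:} \textit{The field $U_1$.} Take $\alpha$ as in Step 2, and let $|\sigma|\leq\delta^{1-\alpha}$. Kick by $\sigma U$, and then use $u=1$ for a time $t\leq h$, where $h$ is a positive power of $\delta$. Let $w$ be the increment of $W$ over this last stage, and $\hat x$ the final position of $X$. By (\ref{flow}) and (\ref{taylor}), up to a negligible error,
\begin{equation}\label{wait}
X'-X=x'-x+\sigma\left(U-wU_1+\tfrac12w^2U_{11}-tU_0\right)(\hat x)+O(|\sigma|h^{3/2}).
\end{equation}
Choose $\sigma=\delta^{1-\alpha}$ and $h=\delta^{3\alpha/2}$, and end the stage when $w=-s/\sigma$. This level is missed with probability at most $\delta^{\alpha/4}$. The terms $\sigma w^2$, $\sigma t$ and $\sigma h^{3/2}$ are negligible. A final kick by $-\sigma U$ leaves $x'-x+sU_1(\hat x)$, and $s(U_1(\hat x)-U_1(x))$ is negligible. So $U_1$ is attainable.

\textbf{Step 4:} \textit{The field $U_0$.} By Step 3, $U,U_1,U_{11}$ are attainable with a common exponent. Take the corresponding $\alpha$, and use (\ref{wait}) with $t=h=\delta^\alpha$ and $\sigma=-s/h$. The remainder is $O(\delta^{1+\alpha/2})$. Kicks by $-\sigma U$, $\sigma wU_1$ and $-\frac12\sigma w^2U_{11}$ leave $x'-x+sU_0(x)$, up to a negligible error. \eop

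\noindent\textbf{Proof of Theorem \ref{T:couple}.} By $\mathbf{(H_1)}$, Lemma \ref{L:kick} and compactness, finitely many attainable fields $U^i$ span every tangent space. For $|x'-x|\leq\delta$ we can choose Borel coefficients $|s_i|\leq C\delta$ with $|x'-x+\sum s_iU^i(x)|\leq C\delta^2$. By Step 2 above, there is $b>0$ such that, for all small $\delta$, a rule of duration at most $\delta^b$ reduces the distance to at most $\delta/2$ with probability at least $1-\delta^b$.

Apply this with $\delta_0,\delta_0/2,\delta_0/4,\dots$, stopping at the first failure. For $\delta_0$ small, the durations add up to at most $1$ and the failure probabilities to at most $1/2$. If no failure occurs, $X=X'$ at the limit time by continuity, and we keep $u=1$ afterwards.

Let $2p=(\pi\otimes\pi)(|x-x'|<\delta_0)$, which is positive. By $\mathbf{(H_2)}$ and Lemma \ref{L:chatter} there is $T_0$ such that, for each $(x,x')$, some $u^n$ gives $P(|X_{T_0}-X'_{T_0}|<\delta_0)>p$. Use the least such $n$, and then the preceding rule if the distance is below $\delta_0$. This attempt lasts at most $T_0+1$ and succeeds with probability at least $p/2$. Repeat it until it succeeds. \eop

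\subsection{Representation of the stationary solution}

\begin{theorem}\label{T:wiener}
Let $\varepsilon>0$. In the white noise filtration of a two-sided real Brownian motion $B$, there is a stationary solution $(X,W)$ such that:

i) $dW_t=u_tdB_t$, where $u_t=\pm1$ and $P(u_t=-1)\leq\varepsilon$;

ii) the map which sends the increments of $B$ to $(X,u)$ commutes with time shifts;

iii) for every $t$, the past of $X$ and of the increments of $W$ up to time $t$ generates the same completed $\sigma$-field as the increments of $B$ up to time $t$.
\end{theorem}

\bop Choose $T$ so that the rule of Theorem \ref{T:couple} gives $X_T=X'_T$ with probability at least $9/10$. Fix $x_0\in\cM$.

\textbf{Step 1:} \textit{Markers.} The process $Q_t=\sup_{r\leq t}(B_t-B_r-(t-r))$ is a stationary reflected Brownian motion with drift $-1$. A \emph{marker} is a time at which $Q$ reaches a level $\lambda$ for the first time since its last zero. Markers are adapted, locally finite and unbounded in both directions. Put
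\[
\Omega_s=\{Q<\lambda\text{ on }[s-T'-T,s],\ \ Q\text{ vanishes somewhere in }[s-T',s]\}.
\]
Choose $T'$ and then $\lambda$ so large that $P(\Omega_0)>\max(1/2,1-\varepsilon)$, and that $Q$, started at $\lambda$, needs more than time $T$ to reach $0$ with probability at least $9/10$.

\textbf{Step 2:} \textit{Construction.} For $s\in\R$ define $(X^s,u^s)$ on $[s,\infty)$ as follows. The process $X^s$ starts from $x_0$ and solves (\ref{SDE}) with noise $\int u^sdB$. At each marker $\tau$, start an auxiliary solution $X'$ from $x_0$, driven by $B$. Run the rule of Theorem \ref{T:couple} for the pair $(X^s_\tau,x_0)$, from the Brownian motion $W'=B$, until $\tau+T$ or the next marker, whichever comes first. At all other times take $u^s=1$.

Let $s'<s$. At a marker $\tau\geq s$, the two constructions use the same auxiliary solution. Conditionally on the past, with probability at least $7/10$ both have joined it at time $\tau+T$, before the next marker. From that next marker on, the two states and the two controls agree. Hence, uniformly in $s'<s$,
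\[
P\left((X^s,u^s)\neq(X^{s'},u^{s'})\text{ somewhere on }[t,\infty)\right)\longrightarrow0\qquad(s\to-\infty).
\]
The limit $(X,u)$ is adapted and satisfies ii), and $(X,\int u\,dB)$ is a stationary solution. On $\Omega_t$ we have $u_t=1$, which gives i).

\textbf{Step 3:} \textit{Inversion.} On $\Omega_s$ we have $u=1$ on $[s-T',s]$, so that
\[
Q_s=\sup_{s-T'\leq r\leq s}(W_s-W_r-(s-r)).
\]
Moreover, on $\Omega_s$ no rule is running at time $s$, and the next marker is the next visit of $Q$ to $\lambda$. Starting from these data and running the rules from $W$, one recovers progressively $u$, the increments of $B$, the process $Q$ and the markers. Carry out this recursion whether or not $\Omega_s$ occurs. It yields a process $\hat u^s$ on $[s,\infty)$ with values $\pm1$, adapted to $X$ and the increments of $W$, and equal to $u$ on $\Omega_s$.

By the ergodic theorem, the negative integers $s$ for which $\Omega_s$ occurs have density greater than $1/2$. Thus $u_t=1$ exactly when the lower limit of the averages of $\hat u^s_t$ over these decreasing integer times $s=\lfloor t\rfloor-1,\lfloor t\rfloor-2,\dots$ is positive. So $u$ is adapted to $X$ and the increments of $W$. Since $dB=u\,dW$, this proves iii). \eop

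\section{Systems driven by three or more Brownian motions}

From now on $d\geq3$. In this section $C,c$ denote positive constants depending only on $d$, while $C_m,c_m$ may also depend on $m$. The symbol $\|\cdot\|$ is the Hilbert--Schmidt norm, and $e_1,\dots,e_d$ is the standard basis of $\R^d$.

\subsection{A family of iterated integrals}

Let $\mathbb S$ be the space of traceless symmetric $d\times d$ matrices, with the Frobenius norm multiplied by $\sqrt{d/(d-1)}$. For $v,w\in\R^d$ let $v\odot w$ be the traceless part of $\frac12(vw^\top+wv^\top)$. Then
\[
|v\odot w|^2=\frac{d|v|^2|w|^2+(d-2)(v\cdot w)^2}{2(d-1)} .
\]
Consequently the linear map $w\mapsto v\odot w$ satisfies
\begin{equation}\label{bessel}
\|v\odot\cdot\,\|_{op}^2=|v|^2,\qquad\|v\odot\cdot\,\|^2=\tfrac{d+2}2|v|^2\geq\tfrac52|v|^2 .
\end{equation}
On $\fg=(\R^d)^{2m}\times\mathbb S^m$, with points $(y,z)$, consider the system
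\begin{equation}\label{NIL}
dy_1=dW,\qquad dy_i=y_{i-1}dt\quad(2\leq i\leq2m),\qquad dz_j=\tfrac12\,y_{2j}\odot dW\quad(1\leq j\leq m).
\end{equation}

\begin{theorem}\label{T:nil}
For each $d\geq3$ there is $m$ with the following property. For any two distinct initial points and any relaxed control, the two solutions of (\ref{NIL}) satisfy $P(X_t=X'_t\text{ for some }t\geq0)=0$.
\end{theorem}

\begin{remark}
The coordinates of (\ref{NIL}) are linear combinations of finitely many iterated path and time integrals of $W$. Evaluate these integrals along two smooth paths with the same duration and different endpoints. This gives compatible initial conditions from which no co-adapted coupling succeeds, contrary to the conjecture in \cite{Ken}.
\end{remark}

Make $\fg$ a two-step nilpotent Lie algebra by declaring the $z$-space central and setting
\[
[y,y']_j=\sum_{i=1}^{2j}(-1)^i\,y_i\odot y'_{2j+1-i},\qquad1\leq j\leq m .
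\]
Let $G$ be $\fg$ with the product $gg'=g+g'+\frac12[g,g']$. Let $\iota:\R^d\to\fg$ be the injection into the coordinate $y_1$, so that $[y,\iota w]_j=y_{2j}\odot w$. Define linear maps $\sN$ and $\sD$ by
\[
\sN(y,z)=\left((0,y_1,\dots,y_{2m-1}),0\right),\qquad\sD(y,z)=\left(((i-\tfrac12)y_i)_i,\ (2jz_j)_j\right).
\]
Both are derivations, and $\sD\sN-\sN\sD=\sN$. The vectors $\sN^i\iota e_k$ generate $\fg$, so (\ref{NIL}) satisfies $\mathbf{(H_1)}$.

Suppose that $dg=dU+\frac12[g,dU]$ and $dg'=dU'+\frac12[g',dU']$, where $U,U'$ are continuous local martingales in the $y$-space. It\^o's formula for $g^{-1}g'=g'-g-\frac12[g,g']$ gives
\begin{equation}\label{quot}
d(g^{-1}g')=dU'-dU+\tfrac12[g^{-1}g',dU+dU']-\tfrac12[dU,dU'] .
\end{equation}
For $R\in O(d)$, $\ell\in[\frac12,2]$ and $\eta\in\R$, put
\[
\Sigma_\eta=\ell e^{\eta\sN}\iota R-\iota,\qquad a=\|\ell R-I\|^2=d(\ell-1)^2+2\ell\tr(I-R).
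\]
Let $\cL_\eta$ be the generator of the It\^o equation
\begin{equation}\label{REL}
d\zeta=\sN\zeta\,dt+\Sigma_\eta dW+\left[\zeta,\iota\,dW+\tfrac12\Sigma_\eta dW\right]+\tfrac12\sum_k[\Sigma_\eta e_k,\iota e_k]\,dt .
\end{equation}
System (\ref{NIL}) reads $dX=\sN Xdt+\iota\,dW+\frac12[X,\iota\,dW]$. By (\ref{quot}) and the derivation property, $\zeta=X^{-1}X'$ solves (\ref{REL}) with $\ell=1$ and $\eta=0$ when the action $R$ is used. Other values of $\ell$ and $\eta$ will occur in Section 6.

\begin{proposition}\label{P:lyap}
Let $\gamma=1/40$. There exist $m$, positive constants $c_1,\varepsilon_1$, and a continuous function $F:\fg\times\R\to(0,\infty]$ with $F(0,0)=\infty$, such that the following holds. Away from the origin, $F(\zeta,\eta)$ is finite, $C^2$ in $\zeta$ and $C^1$ in $\eta$, and
\begin{equation}\label{LYAP}
\cL_\eta F+\nu\,\sD\zeta\cdot\nabla F+v\,\partial_\eta F\leq-\nu\gamma F-c_1aF^{1+1/\gamma}-c_1\eta^2F^{1+3/\gamma}
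\end{equation}
whenever $R\in O(d)$, $\ell\in[\frac12,2]$, $\nu\in\{0,1\}$ and $|\eta|+|v|\leq\varepsilon_1$.
\end{proposition}

\noindent\textbf{Proof of Theorem \ref{T:nil}.} By (\ref{LYAP}) with $\nu=v=\eta=0$ and Remark \ref{R:affine}, $F(X_t^{-1}X'_t,0)$ is a nonnegative local supermartingale up to the meeting time. It starts from a finite value, so it cannot reach $+\infty$. \eop

\subsection{A linear-quadratic problem}

The proof of Proposition \ref{P:lyap} is based on the next lemma. The essential point is that the last constant in i) grows with $m$, while the constant in ii) does not. Put $q(y)=\sum_{j=1}^m|y_{2j}|^2$, and let $\nabla_1$ be the gradient in $y_1$.

\begin{lemma}\label{L:LQ}
There is a quadratic form $\Psi(y)$ such that, with $\dot\Psi=\sD y\cdot\nabla\Psi$:

i) $c|y|^2\leq\Psi(y)\leq C^m|y|^2$ and $\Psi(\iota w)\geq\frac m2|w|^2$;

ii) $\dot\Psi\geq0$ and $q\leq C\dot\Psi^{3/4}\Psi^{1/4}$;

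iii) $\sN y\cdot\nabla\Psi\geq\frac14|\nabla_1\Psi|^2-q+c_m|y|^2$.
\end{lemma}

\bop It suffices to treat scalar $y_i$ and to sum over the $d$ components, using H\"older's inequality for ii). Let
\[
\Psi_0(y)=\min\sum_{j=0}^m\int_0^\infty f_{2j}(t)^2dt,\qquad\text{subject to }f_i'=f_{i-1},\quad f_i(0)=y_i\quad(1\leq i\leq2m),
\]
where $f_0$ is the control. This problem is controllable and observable. By linear-quadratic theory \cite[Chapter 3]{KwS}, $\Psi_0$ is a positive definite quadratic form satisfying the Riccati equation
\begin{equation}\label{ric}
\sN y\cdot\nabla\Psi_0=\tfrac14|\nabla_1\Psi_0|^2-q ,
\end{equation}
and the closed-loop matrix $Ky=\sN y-\frac12\iota\nabla_1\Psi_0(y)$ is stable.

The Euler--Lagrange equation for $f=f_{2m}$ is $\sum_{j=0}^mf^{(4j)}=0$. The eigenvalues of $K$ are its $2m$ stable characteristic roots, namely $-e^{i\pi k/(2m+2)}$ for $1\leq|k|\leq m$. Hence
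\[
\Psi_0(1,0,\dots,0)=-\tr K=2\sum_{k=1}^m\cos\frac{\pi k}{2m+2}\geq2\sum_{k=1}^m\Big(1-\frac k{m+1}\Big)=m .
\]

For $f\in H^2(0,\infty)$ we have $f(0)^2\leq2\|f\|_2\|f'\|_2$, $f'(0)^2\leq2\|f'\|_2\|f''\|_2$, and the Hardy--Littlewood inequality $\|f'\|_2^2\leq2\|f\|_2\|f''\|_2$. Apply these to each $f_{2j}$ along the optimal trajectory, and sum. We obtain $|y|^2\leq C\Psi_0(y)$ and
\begin{equation}\label{interp}
q(y)\leq3\Big(\sum_{j=1}^m\|f_{2j}\|_2^2\Big)^{3/4}\Psi_0(y)^{1/4}.
\end{equation}
Rescaling time shows that $\Psi_0(\omega^{\sD}y)=\min\sum_{j=0}^m\omega^{4j}\|f_{2j}\|_2^2$, the minimum being over trajectories starting at $y$. Differentiating at $\omega=1$ gives $\dot\Psi_0(y)=\sum_j4j\|f_{2j}\|_2^2$ along the optimal trajectory. Thus $\dot\Psi_0$ is positive definite, and (\ref{interp}) gives ii) for $\Psi_0$.

For the upper bound, take $f_{2m}(t)=e^{-t}\Pi(t)$, where the polynomial $\Pi$ has degree less than $2m$ and matches the initial data. Then $|\Pi^{(k)}(0)|\leq2^k|y|$. Since $\|e^{-t}t^k/k!\|_2\leq1$, Leibniz' rule gives $\|f_i\|_2\leq2m\,16^m|y|$ for every $i$. So $\Psi_0\leq C^m|y|^2$.

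Finally let $\Psi=\Psi_0-\epsilon\int_0^\infty|e^{tK}y|^2dt$. By (\ref{ric}),
\[
\sN y\cdot\nabla\Psi-\tfrac14|\nabla_1\Psi|^2+q\geq(\epsilon-C_m\epsilon^2)|y|^2 .
\]
For small $\epsilon>0$ this is iii). Also $\Psi_0/2\leq\Psi\leq\Psi_0$ and $\dot\Psi\geq\dot\Psi_0/2$, which give i) and ii). \eop

\subsection{The Lyapunov function}

\noindent\textbf{Proof of Proposition \ref{P:lyap}.} We will choose, in this order, $\beta\in(0,\frac18]$, $m$, $s_0\in(0,1)$ and $\varepsilon_1$. Define
\[
H(y,z)=\beta\Psi(y)+|z|^2,\qquad\bar\omega=s_0/|\eta|\in(0,\infty],\qquad F(\zeta,\eta)=\int_0^{\bar\omega}e^{-H(\omega^{\sD}\zeta)}\,\omega^{\gamma-1}d\omega .
\]
For $\omega\geq1$ we have $H(\omega^{\sD}\zeta)\geq c\beta\omega|\zeta|^2$. This gives the stated regularity, including across $\eta=0$. Fatou's lemma shows that $F\to\infty$ at the origin.

Fix $(\zeta,\eta)\neq(0,0)$ and write $s=\omega\eta$, so that $|s|\leq s_0$ on the range of integration. For an expression $\varphi$ in $(y,z,\omega)$, put
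\[
\av\varphi=\int_0^{\bar\omega}\varphi\,e^{-H}\,\omega^\gamma d\omega,\qquad\text{with }(y,z)=\omega^{\sD}\zeta\text{ in the integrand}.
\]
Since $\omega^{\sD}$ is an automorphism, $\omega^{\sD}\sN=\omega\sN\omega^{\sD}$ and $\omega^{\sD}\Sigma_\eta=\omega^{1/2}\Sigma_s$, we have
\begin{equation}\label{scale}
\cL_\eta F=\av{e^H\cL_se^{-H}} .
\end{equation}

\textbf{Step 1:} \textit{Averages.} Let $\dot H=\beta\dot\Psi+\sum_j4j|z_j|^2$. This is $\omega\partial_\omega$ of $H(\omega^{\sD}\zeta)$, and it is nonnegative. Integrating by parts in $\omega$ and dropping the boundary term, which has a favorable sign, we get
\begin{equation}\label{ibp}
\av{\dot H}\leq(1+\gamma)\av1,\qquad\av{\dot H|y_i|^2}\leq(2i+\gamma)\av{|y_i|^2}.
\end{equation}
In particular $\av{|z|}\leq C\av1$. We claim that
\begin{equation}\label{avq}
\av q\leq Cm^{1/4}\av1 ,
\end{equation}
where constants may depend on $\beta$, which will depend only on $d$.

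If $\Psi\leq1$ on the whole range of integration, then $\av\Psi\leq\av1$. Otherwise let $\omega_0<\bar\omega$ be the point where $\Psi=1$, and let $h_0$ be the value of $|z|^2$ there. By monotonicity in $\omega$, $\av1\geq c\,e^{-h_0}\omega_0^{1+\gamma}$. For $\omega\geq\omega_0$ we have $|z|^2\geq h_0$, and $\Psi\geq C^{-m}\omega/\omega_0$ by Lemma \ref{L:LQ} i). Therefore
\[
\av{e^{\beta\Psi/2}}\leq e\av1+e^{-h_0}\int_0^\infty\exp\Big(-\frac{\beta\omega}{2C^m\omega_0}\Big)\omega^\gamma d\omega\leq C^m\av1 ,
\]
with a larger $C$ in the last term. By Jensen's inequality, $\av\Psi\leq Cm\av1$ in both cases. Now (\ref{avq}) follows from Lemma \ref{L:LQ} ii), (\ref{ibp}) and H\"older's inequality.

\textbf{Step 2:} \textit{The generator.} Write $\Sigma_s=\iota(\ell R-I)+\Sigma'$. The map $\Sigma'$ takes values in the coordinates $y_i$ with $i\geq2$, and $cs^2\leq\|\Sigma'\|^2\leq Cs^2$. Let $Z_jw=[y,\iota w+\frac12\Sigma_sw]_j$ be the diffusion coefficient of $z_j$, and let $\mathsf b$ be the drift of $z$. With $\Theta=\sum_k\Psi(\Sigma_se_k)$,
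\begin{equation}\label{gen}
e^H\cL_se^{-H}=-\beta\,\sN y\cdot\nabla\Psi-\beta\Theta-\sum_j\|Z_j\|^2-2z\cdot\mathsf b+\frac12\Big|\beta\Sigma_s^\top\nabla\Psi+2\sum_jZ_j^\top z_j\Big|^2 .
\end{equation}

First, $\mathsf b_j=\frac\ell2\frac{s^{2j-1}}{(2j-1)!}\sum_kRe_k\odot e_k$. The last sum is the traceless part of $\frac12(R+R^\top)-I$. This matrix is negative semidefinite with trace $-\tr(I-R)$, so $|\mathsf b|\leq Cs_0a$.

Next, $\|Z_j-y_{2j}\odot\cdot\,\|^2\leq\varrho_j:=a|y_{2j}|^2+C_ms_0^2|y|^2$. By (\ref{bessel}),
\[
\|Z_j\|_{op}^2\leq(1+\gamma)|y_{2j}|^2+C\varrho_j,\qquad\|Z_j\|^2\geq\tfrac52(1-\gamma)|y_{2j}|^2-C\varrho_j .
\]
By the inequalities of Young and Cauchy--Schwarz, the last term of (\ref{gen}) is at most
\[
C\beta^2|\nabla_1\Psi|^2+C_ms_0^2|y|^2+2(1+\gamma)\,\dot H\sum_j\frac{\|Z_j\|_{op}^2}{4j}.
\]
Insert the bound for $\|Z_j\|_{op}^2$, take the average, and remove the factor $\dot H$ by (\ref{ibp}). The resulting coefficient of $\av q$ is at most
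\[
2(1+\gamma)^3-\tfrac52(1-\gamma)+Ca\leq-\tfrac14+Ca .
\]
Fix $\beta\leq\frac18$ so that $C\beta\leq\frac14$ in the gradient term, and apply Lemma \ref{L:LQ} iii). When $s_0$ is small in terms of $m$, the term $-\beta c_m|y|^2$ absorbs all the terms $C_ms_0^2|y|^2$. Thus, with $C_0$ depending only on $d$,
\begin{equation}\label{mid}
\cL_\eta F\leq\left(C_0a-\tfrac18\right)\av q-\beta\av\Theta+Cs_0a\av1 .
\end{equation}

\textbf{Step 3:} \textit{Large rotations.} Put $a^*=(a-1/(8C_0))^+$. Lemma \ref{L:LQ} i) gives
\[
\Theta\geq c(a+s^2)\qquad\text{and}\qquad\Theta\geq\tfrac m4a-C_ms_0^2 .
\]
For $s_0$ small in terms of $m$, these imply $\Theta\geq\frac m4a^*$. Hence $\Theta\geq\frac m8a^*+c(a+s^2)$, with a smaller $c$. By (\ref{avq}) and (\ref{mid}),
\[
\cL_\eta F\leq a^*\Big(Cm^{1/4}-\frac{\beta m}8\Big)\av1-c\av{a+s^2}+Cs_0a\av1 .
\]
Fix $m$ so that the first coefficient is negative, and then fix $s_0$ small enough. We obtain
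\begin{equation}\label{gain}
\cL_\eta F\leq-c_2a\av1-2c_2\eta^2\av{\omega^2}
\end{equation}
for some $c_2>0$.

\textbf{Step 4:} \textit{The remaining terms.} Let $\mathsf B=\bar\omega^\gamma e^{-H(\bar\omega^{\sD}\zeta)}$, with $\mathsf B=0$ if $\eta=0$. Integration by parts gives $\sD\zeta\cdot\nabla F=-\gamma F+\mathsf B$. For $\eta=0$ we have $\partial_\eta F=0$. For $\eta\neq0$ we have $|\partial_\eta F|=\mathsf B/|\eta|$ and, by the monotonicity of $H$,
\[
\eta^2\av{\omega^2}\geq\frac{s_0^3}4\,\frac{\mathsf B}{|\eta|}.
\]
If $|\eta|+|v|\leq\varepsilon_1:=c_2s_0^3/4$, half of the last term of (\ref{gain}) therefore absorbs $\nu\mathsf B+v\,\partial_\eta F$.

Finally, for $k=1,3$ and any $\omega_1>0$, we have $F\leq\omega_1^\gamma/\gamma+\omega_1^{-k}\av{\omega^{k-1}}$. Choosing $\omega_1^\gamma=\gamma F/2$ gives $\av{\omega^{k-1}}\geq cF^{1+k/\gamma}$. This proves (\ref{LYAP}). \eop

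\section{A stationary diffusion which admits no Brownian filtration}

The main result of this section is the following.

\begin{theorem}\label{T:main}
For each $d\geq3$ there are a compact connected real-analytic manifold $\cM$ and real-analytic fields $V_0,\dots,V_d$, satisfying $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$ with an exponential rate, such that:

i) For all $r,\varepsilon>0$ there is $r'>0$ such that, for every relaxed control, all $\mathcal F_0$-measurable initial points and every $T\geq0$,
\[
P\left(|X_0-X'_0|\geq r,\ |X_T-X'_T|\leq r'\right)\leq\varepsilon .
\]

ii) No white noise filtration carries a stationary solution. In particular, the natural filtration of the stationary diffusion is not generated by the increments of a Brownian motion of any dimension.
\end{theorem}

The proof is given after the construction and two lemmas. Constants may now depend on the example.

\subsection{The state equation}

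Take $G$ as in Proposition \ref{P:lyap}, and put $\sA=\sD+\sN=e^{-\sN}\sD e^{\sN}$. Let $\mathcal S=(G\times G)\rtimes\R$, where $\theta\in\R$ acts by $\Phi_\theta=(e^{-\theta\sA},e^{\theta\sA})$ and $(h,\theta)(h',\theta')=(h\,\Phi_\theta(h'),\theta+\theta')$. This group is unimodular.

It contains a cocompact lattice $\Gamma$. To see this, conjugate by the automorphism $e^{\sN}$, which replaces $\sA$ by $\sD$. Choose a basis of $\fg$ made of eigenvectors of $\sD$, with even integer structure constants. Let $\Gamma_0$ be the set of pairs $(g,\bar g)$, where $g$ has coordinates in $\mathbb Z[\sqrt2]$ and the bar is Galois conjugation. This is a discrete cocompact subgroup of $G\times G$. The eigenvalues of $2\sD$ are integers, and the unit $3+2\sqrt2$ is the inverse of its conjugate. So $\Gamma_0$ is preserved by $\Phi_{\theta_0}$ for $\theta_0=2\log(3+2\sqrt2)$, and we take $\Gamma=\Gamma_0\rtimes\theta_0\mathbb Z$.

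Let $\cM=\Gamma\backslash\mathcal S$. The left-invariant fields $Y_0=\partial_\theta$ and $Y_k=(\iota e_k,\iota e_k)$, $1\leq k\leq d$, descend to $\cM$ and preserve its volume. Let $\kappa>0$ be a real-analytic function on $\cM$ which attains its maximum at a single point. For instance, embed $\cM$ analytically, take a point $x_*$ farthest from the origin, and let $\kappa(x)=e^{x\cdot x_*}$. Define
\[
V_k=\sqrt\kappa\,Y_k,\qquad V_0=\kappa Y_0-\tfrac14\sum_{k=1}^d(Y_k\kappa)Y_k,\qquad\text{so that}\quad L=\kappa\Big(Y_0+\tfrac12\sum_{k=1}^dY_k^2\Big).
\]

\begin{lemma}\label{L:H}
These fields satisfy $\mathbf{(H_1)}$, and $\mathbf{(H_2)}$ with an exponential rate.
\end{lemma}

\bop The maps $-\sA$ and $\sA$ have disjoint spectra, and the vectors $\sA^i\iota e_k$ generate $\fg$. Hence $Y_0,\dots,Y_d$ generate the Lie algebra of $\mathcal S$. The $V_k$ span the same module over smooth functions as the $Y_k$, so their Lie algebra also spans every tangent space.

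Let $\mathcal I$ be the ideal generated by $V_1,\dots,V_d$ in this Lie algebra. By analyticity, the distribution spanned by $\mathcal I$ is invariant under the flows of $V_0,\dots,V_d$ (see \cite{SJ}). By Chow's theorem its codimension is constant, and it is at most one. Suppose that it equals one. The $1$-form $\alpha$ with $\alpha(\mathcal I)=0$ and $\alpha(V_0)=1$ is closed, because brackets of elements of $\mathcal I\cup\{V_0\}$ lie in $\mathcal I$. It satisfies $\alpha(Y_1)=0$ and $\alpha(Y_0)=1/\kappa$. Its Lie derivative along $Y_1$ thus vanishes, and
\[
Y_1^3(1/\kappa)=\alpha\left([Y_1,[Y_1,[Y_1,Y_0]]]\right)=0 ,
\]
since $G$ is two-step nilpotent. So $1/\kappa$ is a bounded polynomial, hence constant, along each orbit of $Y_1$. This contradicts the uniqueness of the maximum, and proves $\mathbf{(H_1)}$.

The probability $\pi$ with density proportional to $1/\kappa$ is invariant. The operator $P_1$ has a smooth kernel, so it is compact on $L^2(\pi)$. If $\|P_1f\|_2=\|f\|_2$, then $f(X_1)=P_1f(X_0)$ almost surely in equilibrium. Hence $P_1\mathbf 1_{\{f>t\}}$ is almost everywhere an indicator, for every $t$. It is also continuous and $\cM$ is connected, so $f$ is constant. Thus $P_1$ has norm less than one on functions of mean zero. Since its kernel is bounded, $\mathbf{(H_2)}$ follows with an exponential rate. \eop

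\subsection{Repulsion from the diagonal}

For a relaxed control, put
\[
A_t=\int_0^t\left(2\tr(I-\bar R_s)+(\kappa(X_s)-\kappa(X'_s))^2\right)ds .
\]
The first term of the integrand is the rate of the quadratic variation of $W'-W$.

\begin{lemma}\label{L:small}
For $r,t_0>0$ there are $C,b>0$ such that $P(A_{t_0}\leq\varepsilon)\leq C\varepsilon^b$ for every $\varepsilon>0$, every relaxed control, and all initial points with $|x-x'|\geq r$.
\end{lemma}

\bop Let $\tilde X$ be the solution starting at $x'$ and driven by $W$. Stop when $A$ exceeds $\varepsilon$. Up to that time and $t_0$, Gronwall's lemma gives $E\sup|X'-\tilde X|^2\leq C\varepsilon$.

For smooth $\varphi$ put $D_\varphi=\varphi(X)-\varphi(\tilde X)$. The $C^{1/3}$ norm of this process on $[0,t_0]$ has all moments, uniformly in the initial points, and
\[
dD_\varphi=D_{L\varphi}\,dt+\sum_kD_{V_k\varphi}\,dW^k .
\]
Call $\varphi$ \emph{small} if there are $C,b>0$ such that, uniformly in the control and the initial points,
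\[
P\left(A_{t_0}\leq\varepsilon,\ \|D_\varphi\|_\infty>\varepsilon^b\right)\leq C\varepsilon^b .
\]
Outside an event of probability $C\varepsilon^{1/2}$, the inequality $A_{t_0}\leq\varepsilon$ implies $\int_0^{t_0}D_\kappa^2dt\leq C\varepsilon^{1/2}$. By interpolation between $L^2$ and $C^{1/3}$, $\kappa$ is small. Small functions form a vector space. By Lemma \ref{L:norris} it is stable under $L,V_1,\dots,V_d$, hence under $V_0$. So all the functions $V_{k_1}\cdots V_{k_n}\kappa$ are small.

These functions separate points. Indeed, if they all agree at $x$ and $x'$, analyticity gives $\kappa(\phi(x))=\kappa(\phi(x'))$ for every composition $\phi$ of flows of the $V_k$. By Chow's theorem we can arrange that $\phi(x)$ is the maximum point of $\kappa$. Then $\phi(x')=\phi(x)$, and $x'=x$. By compactness, finitely many of these functions satisfy $\max|D_\varphi(0)|\geq c>0$ whenever $|x-x'|\geq r$. The lemma follows. \eop

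\noindent\textbf{Proof of Theorem \ref{T:main}.} By Lemma \ref{L:H}, only i) and ii) remain. We may assume that $r$ is small. Write $\rho_t=|X_t-X'_t|$.

\textbf{Step 1:} \textit{Dynamics near the diagonal.} If $|x-x'|\leq2r$, there is a unique small $h\in\mathcal S$ with $x'=xh$. While $\rho_t<2r$, lift the solutions to $(g,\hat g,\theta)$ and $(g',\hat g',\theta')$ in $\mathcal S$, with relative position $h$. The first and last components of $h$ are $\zeta=e^{\theta\sA}(g^{-1}g')$ and $\theta'-\theta$. Put
\[
\kappa=\kappa(X),\qquad\kappa'=\kappa(X'),\qquad\eta=e^{\theta-\theta'}-1,\qquad\ell=\sqrt{(1+\eta)\kappa'/\kappa}.
\]
The form of $L$ gives $d\theta=\kappa\,dt$ and $dg=dU+\frac12[g,dU]$, where $dU=\sqrt\kappa\,e^{-\theta\sA}\iota\,dW$. The same holds for the second solution. From $\sA=e^{-\sN}\sD e^{\sN}$ we get
\[
e^{(\theta-\theta')\sA}\iota=\sqrt{1+\eta}\;e^{\eta\sN}\iota .
\]
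By (\ref{quot}), under the action $R$ the It\^o drift of a function of $(\zeta,\eta)$ is therefore given by the operator
\[
\kappa\left(\cL_\eta+\sD\zeta\cdot\nabla+v\,\partial_\eta\right),\qquad v=(1+\eta)(1-\kappa'/\kappa).
\]
For $r$ small we have $\ell\in[\frac12,2]$, $|\eta|+|v|\leq\varepsilon_1$ and $F\geq1$ in this region. Also $dA_t\leq C(a+\eta^2)dt$, where $a=d(\ell-1)^2+2\ell\tr(I-\bar R_t)$. Put $F_t=F(\zeta_t,\eta_t)$ and $c_0=\gamma\min\kappa$. Proposition \ref{P:lyap} and Remark \ref{R:affine} give
\begin{equation}\label{dF}
dF_t\leq-c_0F_t\,dt-cF_t^{1+1/\gamma}dA_t+d(\text{local martingale})
\end{equation}
as long as $\rho_t<2r$ and $F_t<\infty$. In particular, once $F_t$ is finite it stays finite until $\rho$ reaches $2r$.

\textbf{Step 2:} \textit{One excursion.} Suppose that $\rho_0=r$, let $\tau$ be the first time at which $\rho=2r$, and fix $t_0>0$. We claim that there are $C,b>0$ such that
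\begin{equation}\label{exc}
P(t<\tau,\ F_t\geq\Lambda)\leq C\left(e^{-c_0t}/\Lambda\right)^b\qquad(t\geq t_0,\ \Lambda\geq1).
\end{equation}
Let $\psi(p)=\min(p,1)^{1+\gamma}$. Young's inequality gives $\psi'(p)F-c\psi(p)F^{1+1/\gamma}\leq C\mathbf 1_{\{p<1\}}$, with $\psi'$ the right derivative. If $F_0<\infty$, then by (\ref{dF}) the nonnegative process $e^{c_0t}F_t\psi(A_{t\wedge t_0})$ starts from zero and has total drift at most $Ce^{c_0t_0}$ before $\tau$. Hence
\begin{equation}\label{down}
E\left[F_t\,\psi(A_{t_0})\,\mathbf 1_{\{t<\tau\}}\right]\leq Ce^{-c_0t}\qquad(t\geq t_0).
\end{equation}

If $F_0=\infty$, start the same argument at $s_k=\inf\{t:F_t\leq k\}\wedge t_0\wedge\tau$, with $A-A_{s_k}$ in place of $A$. Before the decreasing limit of the $s_k$ we have $\zeta=0$ and $\eta=0$. The coordinate $y_1$ then has no quadratic variation, so $a=0$ and $A=0$. Thus $A_{s_k}\to0$, and Fatou's lemma gives (\ref{down}) again.

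By (\ref{down}) and Lemma \ref{L:small}, the left side of (\ref{exc}) is at most $Cp^b+Ce^{-c_0t}/(\Lambda p^2)$ for $0<p\leq1$. Taking $p=(e^{-c_0t}/\Lambda)^{1/3}$ proves the claim, with a smaller $b$.

\textbf{Step 3:} \textit{Proof of i).} On $\{\rho_0\geq r\}$, let $\sigma_1<\tau_1<\sigma_2<\cdots$ be the successive times at which $\rho$ reaches $r$, then $2r$, then $r$, and so on. The coefficients are bounded, so there is $t_1>0$ such that $\tau_i-\sigma_i\geq t_1$ with conditional probability at least $1/2$. The expected number of $\sigma_i$ in any unit interval is thus bounded, uniformly in the control.

Let $r'\leq r/2$, and let $\Lambda(r')$ be the minimum of $F$ over pairs at distance at most $r'$. It tends to infinity as $r'\to0$. If $\rho_0\geq r$ and $\rho_T\leq r'$, then $\sigma_i\leq T<\tau_i$ for some $i$, and $F_T\geq\Lambda(r')$. If moreover $T-\sigma_i<t_0$, then $\rho$ oscillates by at least $r/2$ on $[(T-t_0)^+,T]$. Choose $t_0$ so that this has probability at most $\varepsilon/2$ for every control. By (\ref{exc}), applied conditionally at $\sigma_i$, the remaining probability is at most
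\[
C\Lambda(r')^{-b}\,E\sum_ie^{-bc_0(T-\sigma_i)}\mathbf 1_{\{\sigma_i\leq T\}}\leq C'\Lambda(r')^{-b}.
\]
This is at most $\varepsilon/2$ for small $r'$, uniformly in $T$.

\textbf{Step 4:} \textit{Proof of ii).} Suppose that $(X,W)$ is a stationary solution in the white noise filtration of $B=(B^1,B^2,\dots)$. Let $B'$ have the same increments as $B$ after time $-T$, and independent increments before. Let $(X',W')$ be the same functional of $B'$.

After time $-T$, both $W$ and $W'$ are Brownian motions in the joint filtration, because each of the two filtrations has only been enlarged by an independent $\sigma$-field. So they form a relaxed control. The points $X_{-T}$ and $X'_{-T}$ are independent with the atomless law $\pi$. Choose $r$ with $(\pi\otimes\pi)(|x-x'|<r)\leq1/4$, and apply i) with $\varepsilon=1/4$. We get
\[
P(|X_0-X'_0|\leq r')\leq1/2\qquad\text{for every }T .
\]
On the other hand, by martingale convergence, $X_0$ is approximated in $L^2$ by its conditional expectation given the increments of $B$ on $[-T,0]$. These increments are shared by $B'$, so $E|X_0-X'_0|^2\to0$ as $T\to\infty$. This is a contradiction.

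Finally, $V_1,\dots,V_d$ are linearly independent at every point. So the increments of $W$ are adapted to the natural filtration of $X$, which therefore carries a stationary solution and cannot be a white noise filtration. \eop

\begin{remark}
Neither argument covers $d=2$. Step 3 of Lemma \ref{L:kick} uses the fact that a real Brownian motion hits points. Step 2 of Proposition \ref{P:lyap} uses the strict inequality $(d+2)/2>2$ for the ratio in (\ref{bessel}).
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{Arn} M. Arnaudon, Appendice \`a l'expos\'e pr\'ec\'edent: la filtration naturelle du mouvement brownien index\'e par $\R$ dans une vari\'et\'e compacte. \textit{S\'em. Probab. XXXIII}, Lecture Notes in Math. 1709 (1999), 304--314.

\bibitem{BMM} K. Bahlali, M. Mezerdi, B. Mezerdi, Existence and optimality conditions for relaxed mean-field stochastic control problems. \textit{Systems Control Lett.} 102 (2017), 1--8.

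\bibitem{BK} S. Banerjee, W. S. Kendall, Coupling polynomial Stratonovich integrals: the two-dimensional Brownian case. \textit{Electron. J. Probab.} 23 (2018).

\bibitem{BCK} G. Ben Arous, M. Cranston, W. S. Kendall, Coupling constructions for hypoelliptic diffusions: two examples. \textit{Proc. Sympos. Pure Math.} 57 (1995), 193--212.

\bibitem{CL} R. Cont, F. R. Lim, Causal transport on path space. arXiv:2412.02948.

\bibitem{CR} A. M. G. Cox, B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.

\bibitem{DFST} L. Dubins, J. Feldman, M. Smorodinsky, B. Tsirelson, Decreasing sequences of $\sigma$-fields and a measure change for Brownian motion. \textit{Ann. Probab.} 24 (1996), 882--904.

\bibitem{EM} N. El Karoui, S. M\'el\'eard, Martingale measures and stochastic calculus. \textit{Probab. Theory Related Fields} 84 (1990), 83--101.

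\bibitem{Em} M. \'Emery, On certain almost Brownian filtrations. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005), 285--305.

\bibitem{ES1} M. \'Emery, W. Schachermayer, A remark on Tsirelson's stochastic differential equation. \textit{S\'em. Probab. XXXIII}, Lecture Notes in Math. 1709 (1999), 291--303.

\bibitem{ES2} M. \'Emery, W. Schachermayer, On Vershik's standardness criterion and Tsirelson's notion of cosiness. \textit{S\'em. Probab. XXXV}, Lecture Notes in Math. 1755 (2001), 265--305.

\bibitem{Ha} M. Hairer, On Malliavin's proof of H\"ormander's theorem. \textit{Bull. Sci. Math.} 135 (2011), 650--666.

\bibitem{Han} D. L. Hanson, On the representation problem for stationary stochastic processes with trivial tail field. \textit{J. Math. Mech.} 12 (1963), 293--301.

\bibitem{HH} D. Heicklen, C. Hoffman, $T,T^{-1}$ is not standard. \textit{Ergodic Theory Dynam. Systems} 18 (1998), 875--878.

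\bibitem{HR} C. Hoffman, D. Rudolph, Uniform endomorphisms which are isomorphic to a Bernoulli shift. \textit{Ann. of Math.} 156 (2002), 79--101.

\bibitem{IN} K. It\^o, M. Nisio, On stationary solutions of a stochastic differential equation. \textit{J. Math. Kyoto Univ.} 4 (1964), 1--75.

\bibitem{KS} M. Keane, M. Smorodinsky, Bernoulli schemes of the same entropy are finitarily isomorphic. \textit{Ann. of Math.} 109 (1979), 397--406.

\bibitem{Ken} W. S. Kendall, Coupling all the L\'evy stochastic areas of multidimensional Brownian motion. \textit{Ann. Probab.} 35 (2007), 935--953.

\bibitem{Ken2} W. S. Kendall, Coupling, local times, immersions. \textit{Bernoulli} 21 (2015); arXiv:1212.1670.

\bibitem{KP} W. S. Kendall, C. J. Price, Coupling iterated Kolmogorov diffusions. \textit{Electron. J. Probab.} 9 (2004), 382--410.

\bibitem{Ku} H. Kunita, \textit{Stochastic Flows and Stochastic Differential Equations}. Cambridge Univ. Press, 1990.

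\bibitem{KwS} H. Kwakernaak, R. Sivan, \textit{Linear Optimal Control Systems}. Wiley, 1972.

\bibitem{No} J. Norris, Simplified Malliavin calculus. \textit{S\'em. Probab. XX}, Lecture Notes in Math. 1204 (1986), 101--130.

\bibitem{PW} J. G. Propp, D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics. \textit{Random Structures Algorithms} 9 (1996), 223--252.

\bibitem{Ros} M. Rosenblatt, Stationary processes as shifts of functions of independent random variables. \textit{J. Math. Mech.} 8 (1959), 665--681.

\bibitem{Sm} S. Smale, Differentiable dynamical systems. \textit{Bull. Amer. Math. Soc.} 73 (1967), 747--817.

\bibitem{SJ} H. J. Sussmann, V. Jurdjevic, Controllability of nonlinear systems. \textit{J. Differential Equations} 12 (1972), 95--116.

\bibitem{Ts} B. Tsirelson, Triple points: from non-Brownian filtrations to harmonic measures. \textit{Geom. Funct. Anal.} 7 (1997), 1096--1142.

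\bibitem{Wie} N. Wiener, \textit{Nonlinear Problems in Random Theory}. MIT Press and Wiley, 1958.

\end{thebibliography}

\end{document}
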